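# Joint Network Topology and Dynamics Recovery from Consensus Values

Claude

*Autonomous unpublished manuscript*

***Abstract*—When opinion dynamics ends in consensus, its stationary points lie on one line and satisfy the steady state equations of every network. Steady state inference methods therefore perturb the system. This paper asks what can be learned without perturbation, from the agreed value as a function of the initial opinions. For agents sharing a modulation function from a class that contains all sigmoid bounded confidence models, we answer the question for every strongly connected network. If the network satisfies detailed balance, the agreed value reveals only a centrality vector. In all other cases it determines the topology, the modulation function, and all weights up to the unit of time. No sparsity or genericity is assumed, and arbitrarily small disagreements suffice. For agents with different analytic modulation functions, we prove joint recovery for almost all weights on every strongly connected digraph other than a two-way tree.**

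***Index Terms*—network identification, opinion dynamics, consensus, detailed balance**

## I. Introduction

Deliberation is often private while its outcome is public. An observer may know the position with which each member enters a discussion, and the position on which the group settles, but nothing in between. Such an observer sees one number per discussion and cannot interfere with the process.

Wai, Scaglione, Barzel and Leshem [1] recover networks and their dynamics from stationary points. For their opinion model, they note that the unperturbed stationary points form the line $\mathrm{span}\{\mathbf 1\}$, whatever the strongly connected network. They therefore insert stubborn agents. Their guarantee assumes known dynamics and treats its nonlinearity as an error term.

The line does not depend on the network, but the point selected on it does. We ask whether this selection determines the model. For linear dynamics it does not, because the outcome is a weighted average. For the sigmoid dynamics of [1], we show that detailed balance is the only obstruction. A single one-way link, however weak, makes the whole network and its dynamics identifiable.

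**Notation.** The coordinate vectors are $\mathbf e_i$. Linear forms are row vectors, so $uM$ is the form $x\mapsto u(Mx)$. A vector field $X$ acts on functions by $Xf=X\cdot\nabla f$, and $[X,Y]f=X(Yf)-Y(Xf)$. For matrices, $[M,M']=MM'-M'M$. We write $\partial_d$ for the derivative along a constant vector $d$, and set $\varphi(s)=s|s|$.

### A. Prior Work

One group of methods uses steady states at which the agents disagree. The disagreement is sustained by stubborn agents [1], [2], by attachment to initial opinions [3], or by constant inputs [4]. Recently, [5] inferred couplings between classes of nodes from a snapshot at relative equilibrium, under a rank condition. The steady state equations behind these methods become vacuous at consensus.

A second group uses transients. Snapshots taken before convergence are used in [6]. The closest result on joint recovery is that of Lang, Wang, Lu and Maggioni [7], who identify the network and the interaction kernel from trajectories of all agents under coercivity conditions. Vizuete and Hendrickx [8] show that nonlinearity reduces the number of nodes that must be measured, when the topology is known and all nodes are excited.

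It is classical that linear consensus computes a weighted average and that symmetric nonlinear protocols preserve the average [9], [10]. Recovering a network from the averaging weights is underdetermined [11]. The nonlinear consensus value is a first integral, analogous to the asymptotic phase of an oscillator [12]. Motifs that create first integrals in oscillator networks are studied in [13]. We know of no earlier theorem that recovers a network from its consensus value.

Three ideas in our proofs have precedents. Reading a network from the singularities of its output goes back to Fefferman [14]. The use of brackets of fields with a common first integral is standard in geometric control [15]. Proposition 1 is in the spirit of the theory of codimension one Lie subalgebras [16].

### B. Contributions and Organization

Our main result, Theorem 1, is a necessary and sufficient condition for joint identifiability from consensus values. It needs no inputs, transients, or prior knowledge of the topology, and the modulation function is unknown and nonparametric. Theorem 2 treats heterogeneous agents. Corollary 1 gives the exact number of discussions needed for stable local recovery of the weights.

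Section II sets up the model and Section III formulates the recovery problem. Section IV states and proves the results, and Section V gives examples.

## II. Model

There are $N\ge3$ agents on a strongly connected digraph with weights $A_{ij}\geq0$ and $A_{ii}=0$. As in [1, Example 2], opinions evolve by

$$\dot x_i=F_i(x):=\sum_jA_{ij}h_i(x_j-x_i),\qquad h_i(s)=\mu_i(|s|)\,s.\tag{1}$$

Each *modulation function* $\mu_i$ is positive and $C^\infty$ on $[0,\infty)$, with $\mu_i(0)=1$. Put $\kappa_i=\mu_i'(0)$. Then $h_i(s)=s+\kappa_i\varphi(s)+O(|s|^3)$, and $h_i''$ jumps by $4\kappa_i$ at zero.

**Assumption 1.** *$\kappa_i\ne0$ for every $i$.*

**Example 1** (Sigmoid Bounded Confidence)**.** The template $\mu(s)=(1+e^{-\sigma\tau})/(1+e^{\sigma(s-\tau)})$ of [1], with $\sigma>0$, is analytic and has $\kappa=-\sigma/(1+e^{\sigma\tau})$. It always satisfies Assumption 1.

### A. Currents

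Let $L=\mathrm{Diag}(A\mathbf 1)-A$, and let $\pi>0$ satisfy $\pi^\top L=0$ and $\pi^\top\mathbf 1=1$. The eigenvalues of $L$ on $\mathcal V=\{x:\pi^\top x=0\}$ have positive real parts. Orthogonality and adjoints refer to $\langle x,y\rangle=\sum_i\pi_ix_iy_i$.

For a pair $e=ij$ of distinct agents, define

$$u_e(x)=x_j-x_i,\qquad d_e=\frac{\mathbf e_j}{\pi_j}-\frac{\mathbf e_i}{\pi_i},\qquad v_e=A_{ij}\mathbf e_i-A_{ji}\mathbf e_j.$$

Thus $u_e=\langle d_e,\cdot\rangle$, and $\langle d_e,d_f\rangle\neq0$ whenever $e$ and $f$ share an agent. We call $H_e=\ker u_e$ a *wall*. Sums over $e$ use one orientation of each pair. The *current* on $ij$ is

$$J_{ij}=\pi_iA_{ij}-\pi_jA_{ji}=\pi^\top v_{ij}.$$

Pairs with $J_e\ne0$ are *current edges*. The network is *reversible*, or satisfies detailed balance, if $J=0$ [17].

An antisymmetric array $p$ is a *circulation* if $\sum_jp_{ij}=0$ for all $i$, or equivalently if $\sum_ep_eu_e=0$. A nonzero circulation is positive along some cycle of length at least three. Each circulation defines a skew-adjoint operator

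$$(S_px)_i=\pi_i^{-1}\sum_jp_{ij}\,u_{ij}(x).\tag{2}$$

The array $J$ is a circulation, and $S_J=L^*-L$.

### B. Observation Model

The *consensus function* $c$ is defined by $x(t)\to c(x(0))\mathbf 1$. We use it only in an arbitrarily small neighborhood of $0$. Put

$$q_{ij}=\kappa_i\pi_iA_{ij}-\kappa_j\pi_jA_{ji},\qquad Q=\sum_eq_e\varphi(u_e).$$

**Lemma 1.** *Near $0$, the function $c$ is well defined and $C^1$, and $Fc=0$. Moreover,*

$$\nabla c(x)=\pi+\nabla c_2(x)+O(\|x\|^2),\qquad c_2(x):=\int_0^\infty Q(e^{-tL}x)\,dt.\tag{3}$$

*The function $c_2$ is $C^1$ and satisfies $(Lx)\cdot\nabla c_2=Q$.*

The proof is in Appendix A.

## III. Joint Recovery Problem

We compare the true model with a larger class. A *candidate* is a system (1) with modulation functions $\tilde\mu_i$ and a real matrix $\tilde A$ with zero diagonal, whose Laplacian $\tilde L$ has $N-1$ eigenvalues with positive real part. Negative weights and $\tilde\kappa_i=0$ are allowed. By linear stability, a candidate reaches consensus from all small initial conditions.

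A candidate is *consistent* if its consensus function equals $c$ near $0$. Since $c(s\mathbf 1)=s$, this is equivalent to

$$\tilde Fc=\sum_{i,j}\tilde A_{ij}\,\tilde h_i(x_j-x_i)\,\partial_ic(x)=0\quad\text{near }0.\tag{4}$$

Like the steady state equation of [1], this equation is linear in the weights. Its terms of first and second order give

$$\pi^\top\tilde L=0,\qquad(\tilde Lx)\cdot\nabla c_2=\sum_e\tilde q_e\varphi(u_e).\tag{5}$$

Here and below, $\tilde q$ and $\tilde J$ are formed with the same $\pi$. Replacing $A$ by $\lambda A$ with $\lambda>0$ only changes the unit of time. The problem is to decide when there is no other consistent candidate.

## IV. Identifiability of the Topology and Dynamics

**Theorem 1.** *Suppose that all agents share a function $\mu$ satisfying Assumption 1.*

*(a) If $A$ is reversible, then $c(x)=\pi^\top x$, whatever $\mu$ is.*

*(b) If $A$ is not reversible, then every consistent candidate with a shared function $\tilde\mu$ has $\tilde A=\lambda A$ for some $\lambda>0$, and $\tilde\mu=\mu$ near $0$. If both functions are analytic, they agree everywhere.*

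In case (a), the data say nothing about $\mu$ or the topology. Indeed, every connected undirected graph carries a reversible network with the given $\pi$, namely $A_{ij}=1/\pi_i$ on its edges.

For heterogeneous agents we use a spectral condition.

**Assumption 2.** *No complex eigenvector of $L$ with nonzero eigenvalue has two equal entries, and $\mathrm{tr}(L)/(N-1)^2$ is not an eigenvalue of $L$.*

**Theorem 2.** *Let $A$ be irreversible, let the $\mu_i$ be analytic, and let Assumptions 1 and 2 hold. Every consistent candidate with analytic $\tilde\mu_i$ has $\tilde A=\lambda A$ for some $\lambda>0$, and $\tilde\mu_i=\mu_i$ for all $i$. On any strongly connected digraph other than a tree of two-way links, almost all weights are irreversible and satisfy Assumption 2.*

**Corollary 1.** *In the setting of Theorem 1(b), let $\mu$ be known and $K=N^2-N-1$.*

*(a) There are $K$ points at which the linear equations (4) have solution space $\mathbb RA$.*

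*(b) There are initial conditions $x^1,\dots,x^K$ and $\gamma>0$ such that*

$$\max_k|c_{\tilde A}(x^k)-c_A(x^k)|\ge\gamma\|\tilde A-A\|$$

*for all candidates $\tilde A$ near $A$ with the same total weight. No smaller set of initial conditions has this property.*

**Roadmap of Analysis.** The fields $F$ and $\tilde F$ fail to be $C^2$ on the walls, and a common first integral forces their singularities to be compatible. Step 1 turns this into matrix identities. Step 2 shows that the two networks have proportional currents on each component of the graph of current edges. Step 3 recovers $\mu$ and the weights touching one component. Step 4 propagates the agreement through the network, including the parts that carry no current. Step 5 proves Theorem 2 and Corollary 1.

**Remark 1.** The results concern exact data, and the points in Corollary 1 may depend on $A$. By (3), the informative part of $c$ is of second order in the disagreement, so recovery may be poorly conditioned. We claim no bound on $\gamma$.

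### A. Step 1: Reduction to Matrix Identities

If two smooth fields annihilate a $C^1$ function $f$ on an open set, so does their bracket, since $[X,Y]f=X(Yf)-Y(Xf)$ holds for distributions. This yields our main tool, proved in Appendix B.

**Lemma 2.** *Let $u$ be a nonzero linear form and $O$ a ball centered on $H=\ker u$. Suppose that $X,Y$ agree on $O\cap\{\pm u\ge0\}$ with smooth fields $X^\pm,Y^\pm$ on $O$, where $X^+-X^-=u^2v$ and $Y^+-Y^-=u^2w$ for smooth fields $v,w$. If $f\in C^1(O)$ and $Xf=Yf=0$, then*

$$(Xu)(wf)=(Yu)(vf)\quad\text{on }H\cap O.\tag{6}$$

We apply the lemma at points lying on only one wall. The resulting identities extend along the wall wherever their terms are continuous.

Fix a consistent candidate and put $C=[L,\tilde L]$. Call $e$ *active* if $(q_e,\tilde q_e)\ne(0,0)$. For such a pair, let $U_e$ be the largest subspace of $\mathcal V\cap H_e$ invariant under $L$ and $\tilde L$. Define

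$$V_e=\mathcal V/U_e,\qquad\theta_e=\frac{\mathrm{tr}(L|V_e)}{(\dim V_e)^2},\qquad\tilde\theta_e=\frac{\mathrm{tr}(\tilde L|V_e)}{(\dim V_e)^2},\qquad r_e=\tilde\theta_eq_e-\theta_e\tilde q_e.$$

Both $\theta_e$ and $\tilde\theta_e$ are positive. For inactive pairs, set $r_e=0$.

**Proposition 1.** *For every active pair, the following hold on $V_e$:*

$$q_eu_e\tilde L-\tilde q_eu_eL=r_eu_e,\tag{7}$$

$$CL=(L+2\theta_e)C,\qquad C\tilde L=(\tilde L+2\tilde\theta_e)C,\tag{8}$$

$$2r_eu_e(L-\theta_e)=q_eu_eC,\qquad2r_eu_e(\tilde L-\tilde\theta_e)=\tilde q_eu_eC.\tag{9}$$

*The operator $C$ is nilpotent on $V_e$. Furthermore:*

*(a) If $r_e=0$, then $\tilde L=\lambda_eL$ on $V_e$ and $\tilde q_e=\lambda_eq_e$, where $\lambda_e=\tilde\theta_e/\theta_e>0$.*

*(b) If $r_e\neq0$, then $L=\theta_e$ and $\tilde L=\tilde\theta_e$ on the kernel of $C$ in $V_e$.*

The proof is in Appendix C.

### B. Step 2: Matching the Currents

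In Steps 2–4, the agents share their modulation function, so $F=\sum_ev_eh(u_e)$. Hence $\pi^\top F=\sum_eJ_eh(u_e)$. If $J=0$, then $\pi^\top x$ is conserved, which proves Theorem 1(a).

Assume now that $J\neq0$. We have $q=\kappa J$ and $\tilde q=\tilde\kappa\tilde J$. If $\tilde\kappa=0$, then (5) makes $c_2$ constant along $e^{-t\tilde L}x$, and hence zero. This contradicts $Q\ne0$, so $\tilde\kappa\ne0$. Summing (7) over $e$ shows that $r$ is a circulation.

Let $U$ be the intersection of the $U_e$, and let $W$ be its orthogonal complement in $\mathcal V$. By (2), $S_J$ and $S_{\tilde J}$ vanish on $U$. Thus $U$ is invariant under $L$, $\tilde L$ and their adjoints, and so is $W$.

**Lemma 3.** *$C=0$ on $W$, and hence on every $V_e$.*

The proof is in Appendix D. We also need a fact about cycles.

**Lemma 4.** *If $u_eL\in\mathbb Ru_e$ for each pair of a simple cycle, then $J_{ij}/(\pi_i\pi_j)$ sums to zero along the cycle. The same holds for $\tilde L$ and $\tilde J$.*

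*Proof.* The forms $u_e$ on the cycle satisfy only one linear relation, and it involves all of them. Their eigenvalues therefore have a common value $\theta$. The rows of $L-\theta I$ indexed by the cycle then coincide. So there are numbers $b_j$ with $A_{ij}=b_j$ for distinct $i,j$ on the cycle, and $J_{ij}/(\pi_i\pi_j)=b_j/\pi_j-b_i/\pi_i$. ∎

**Proposition 2.** *We have $\tilde\kappa=\kappa$. The two networks have the same current edges, with $\tilde J_e=\lambda_eJ_e$ and $\lambda_e>0$. On $W$, the operator $\Lambda=\tilde LL^{-1}$ is self-adjoint and commutes with $L$. For each current edge, $d_e\in W$ and $\Lambda d_e=\lambda_ed_e$.*

*Proof.* Suppose $r\ne0$, and take a cycle along which it is positive. By (9) and Lemma 3, its pairs satisfy $u_eL=\theta_eu_e$ and $u_e\tilde L=\tilde\theta_eu_e$. As in Lemma 4, both eigenvalues are constant along the cycle, so there $r=\tilde\theta\kappa J-\theta\tilde\kappa\tilde J$. By Lemma 4, $r_{ij}/(\pi_i\pi_j)$ sums to zero, a contradiction. Thus $r=0$, and Proposition 1(a) applies to every active pair.

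Summing (7) over the pairs at each agent gives

$$\kappa S_J\tilde L=\tilde\kappa S_{\tilde J}L.\tag{10}$$

By skew-adjointness,

$$\mathrm{tr}(S_J\tilde L)=\mathrm{tr}(S_{\tilde J}L)=-\tfrac12\mathrm{tr}(S_JS_{\tilde J})=\sum_{e=ij}\frac{J_e\tilde J_e}{\pi_i\pi_j}.$$

This sum is nonzero because $\tilde J_e=(\kappa/\tilde\kappa)\lambda_eJ_e$ with $\lambda_e>0$. Hence $\kappa=\tilde\kappa$.

Now (10) reads $L^*\tilde L-\tilde L^*L=C$. Since $C=0$ on $W$, the operator $\Lambda$ is self-adjoint there and commutes with $L$. Finally, $u_e$ vanishes on $U$, so $d_e\in W$, and $u_e\Lambda=\lambda_eu_e$ gives $\Lambda d_e=\lambda_ed_e$. ∎

### C. Step 3: Recovery Next to a Current

Rescale $\tilde A$ so that $\lambda_e=1$ for some current edge. Put $B=\tilde A-A$ and $M=\tilde L-L$. We must prove that $B=0$.

Let $E=\ker(\Lambda-I)\subset W$. Both $E$ and $W\cap E^\perp$ are invariant under $L$ and $L^*$. Since $M=(\Lambda-I)L$ on $W$, both $M$ and $M^*$ vanish on $E$, and $M$ is invertible on $W\cap E^\perp$.

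Call a current edge *matched* if $\lambda_e=1$, and *unmatched* otherwise. Then $d_e\in E$ in the first case and $d_e\in W\cap E^\perp$ in the second. Adjacent pairs are not orthogonal, so each connected component of current edges is entirely matched or entirely unmatched. If an agent $i$ lies on no unmatched edge, then

$$\pi_iM_{ij}=\pi_jM_{ji}\quad\text{for all }j.\tag{11}$$

**Lemma 5.** *Let $i$ lie on a matched edge, and suppose that $d=d_{ik}\notin E$. Then $\partial_dc_2$ does not vanish identically on $H_{ik}$.*

*Proof.* Split (3) as $c_2=c'+c''$, according to matched and unmatched edges. Then $c'$ depends only on the projection onto $E$, and $c''$ only on the projection onto $E^\perp$. Write $d=d'+d''$ accordingly, with $d''\ne0$.

For $y\in E$, the point $y-\langle d',y\rangle d''/\langle d'',d''\rangle$ lies on $H_{ik}$. The function $\partial_dc''$ is even and positively homogeneous of degree one. If the lemma fails, it follows that $\psi:=\partial_dc'=a|\langle d',\cdot\rangle|$ for a constant $a$.

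Apply $\partial_d^2$, in the sense of distributions, to $(Lx)\cdot\nabla c'=\kappa\sum_{\rm matched}J_e\varphi(u_e)$. We obtain

$$(Lx)\cdot\nabla\partial_d\psi+2\partial_{Ld}\psi=2\kappa\sum_{\rm matched}J_e\,u_e(d)^2\,\mathrm{sgn}(u_e).$$

The left side is locally constant off one hyperplane. Since $J$ is a circulation, at least two matched edges meet $i$. The right side jumps across both of their walls, a contradiction. ∎

**Proposition 3.** *The row and column of $B$ vanish at every agent on a matched edge. Moreover, $\tilde h=h$ near $0$.*

*Proof.* Let $\Gamma$ be the vertex set of a matched component, fix $i_0\in\Gamma$, and put

$$D=\{i_0\}\cup\{k:d_{i_0k}\in E\}\supset\Gamma.$$

For distinct $i,k\in D$ we have $d_{ik}\in E$. So no unmatched edge meets $D$, and the rows of $M$ indexed by $D$ equal a single row $m$. By (11), there is a constant $\beta$ such that

$$m_j=\beta\pi_j,\qquad M_{kj}=\pi_jm_k/\pi_k\qquad(j\in D,\ k\notin D).\tag{12}$$

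Suppose that $m_k\ne0$ for some $k\notin D$. For $i\in\Gamma$, the pair $f=ik$ carries no current in either network. Hence $v_f=-\pi_iA_{ik}d_f$ and $\tilde v_f=-\pi_i\tilde A_{ik}d_f$.

The two smooth branches of $h$ differ by $s^2g(s)$, with $g$ smooth and $g(0)=2\kappa$, and likewise for $\tilde h$. Lemma 2 for $F$ and $\tilde F$ therefore gives

$$(\partial_{d_f}c)\,(\tilde A_{ik}Fu_f-A_{ik}\tilde Fu_f)=0\quad\text{on }H_f.$$

The leading term at $0$ is $(\partial_{d_f}c_2)(x)\cdot u_f(m_kL+A_{ik}M)x$. By Lemma 5, the linear factor vanishes on $H_f$. Evaluating it at $\mathbf e_j$ for $j\in\Gamma\setminus\{i\}$, and using (12), we get

$$m_k(A_{ij}-A_{kj})+A_{ik}\pi_j(m_k/\pi_k-\beta)=0.$$

Thus $A_{ij}/\pi_j=s_i+t_j$ for all distinct $i,j\in\Gamma$, for some numbers $s_i,t_j$. Then $J_{ij}/(\pi_i\pi_j)=(s_i-t_i)-(s_j-t_j)$ sums to zero along every cycle in $\Gamma$. But $J$ is positive along one such cycle, a contradiction.

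So $m$ is supported on $D$. Its entries sum to zero, which forces $\beta=0$. By (12), the rows and columns of $M$ indexed by $D$ vanish.

For the second claim, Lemma 4 provides a current edge $e=ij$ in $\Gamma$ with $u_eL\notin\mathbb Ru_e$. Equivalently,

$$\alpha_l:=A_{jl}-A_{il}\ne0\quad\text{for some }l\ne i,j.\tag{13}$$

We have $\tilde v_e=v_e$, and $v_e\cdot\nabla c\to J_e\ne0$ at the origin. Lemma 2 gives $Fu_e=\tilde Fu_e$ on $H_e$ near $0$, that is,

$$\sum_{l\ne i,j}\alpha_l\,(h-\tilde h)(x_l-x_i)=0.$$

Varying one coordinate with $\alpha_l\neq0$, and setting the others to zero, proves the claim. ∎

### D. Step 4: Propagation Through the Network

**Proof of Theorem 1(b).** Near $0$, the field $Z_0=\tilde F-F$ now has components $\sum_jB_{ij}h(x_j-x_i)$, and it annihilates $c$. Suppose that $B\ne0$, and let $\mathcal N_0$ index the nonzero rows and columns of $B$.

Every $k\in\mathcal N_0$ has a nonzero row. This follows from (11), unless $k$ lies on an unmatched edge $e$. In that case, $d_e$ is in the range of $M$ and has a nonzero $k$th entry. In particular, unmatched edges lie inside $\mathcal N_0$. Matched edges do not meet $\mathcal N_0$, by Proposition 3.

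Let $\mathcal N_n$ be the set of agents within distance $n$ of $\mathcal N_0$ in the undirected graph underlying $A$, and put $\mathcal N_{-1}=\emptyset$. Let $\nu\geq1$ be the least index for which $\mathcal N_\nu$ meets a matched component $\Gamma$. For $n<\nu$, links leaving $\mathcal N_n$ carry no current, so they are two-way.

*1) Brackets advance one layer at a time.* Define $Z_{n+1}=[Z_n,F]$. All these fields annihilate $c$. We claim that, for $n<\nu$:

- $Z_n$ has components only in $\mathcal N_n$, depends only on those coordinates, and is smooth where they are distinct.
- Each component indexed by $\mathcal N_n\setminus\mathcal N_{n-1}$ takes nonzero values arbitrarily near $0$.

This holds for $n=0$. With $\zeta=Z_n$, we have

$$Z_{n+1}=\sum_fv_f\,h'(u_f)\,u_f(\zeta)-\sum_{k\in\mathcal N_n}F_k\,\partial_k\zeta.\tag{14}$$

Only links meeting $\mathcal N_n$ occur, which gives the first property. For $l\notin\mathcal N_n$,

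$$(Z_{n+1})_l=\sum_{k\in\mathcal N_n}A_{lk}\,h'(x_k-x_l)\,\zeta_k.\tag{15}$$

As a function of $x_l$, this has a corner at $x_k$ whenever $A_{lk}\zeta_k\neq0$. Corners at distinct points cannot cancel, which gives the second property.

*2) The agents of $\Gamma$ are attached in the same way.* Write $\mathcal N=\mathcal N_{\nu-1}$, $\zeta=Z_{\nu-1}$ and $Z=Z_\nu$. Let $e=ij$ be a current edge in $\Gamma$. By (14), $Z$ is smooth across $H_e$. Lemma 2 for $F$ and $Z$ then gives $Zu_e=0$ on $H_e$ near $0$:

$$\sum_{k\in\mathcal N}(A_{jk}-A_{ik})\,h'(x_k-x_i)\,\zeta_k=0.$$

Only the outer layer of $\mathcal N$ has links to $\Gamma$. Comparing corners therefore shows that $A_{jk}=A_{ik}$ for all $k\in\mathcal N$. So $A_{lk}=a_k$ is independent of $l\in\Gamma$. Fix $k$ in the outer layer with $a_k>0$.

*3) Such an attachment is impossible.* Choose $e=ij$ in $\Gamma$ satisfying (13), and abbreviate $u=u_e$ and $v=v_e$. By (15), $Zu=\rho u$ with $\rho$ smooth across $H_e$, and

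$$\rho=-\sum_{l\in\mathcal N}a_l\,h''(x_l-x_i)\,\zeta_l\quad\text{on }H_e.$$

The two branches of $Y=[Z,F]$ differ by

$$[Z,u^2g(u)v]=u^2\big(2\kappa(2\rho v-\partial_vZ)+O(u)\big).$$

Also, $Yu=Z(Fu)-\rho\,Fu$ on $H_e$. Lemma 2 for $F$ and $Y$ yields

$$(Fu)\,(3\rho v-\partial_vZ)\cdot\nabla c=Z(Fu)\;(v\cdot\nabla c)\quad\text{on }H_e.\tag{16}$$

Keep the other coordinates fixed and distinct, and let $s=x_i=x_j$ cross $x_k$. By (14), everything in (16) is continuous, except that $3\rho v-\partial_vZ$ contains the term

$$-h''(x_k-s)\,\zeta_k\,w,\qquad w:=3a_kv_{ij}-A_{ij}v_{ik}+A_{ji}v_{jk}.$$

Since $h''$ jumps at zero, we conclude that

$$(Fu)\,\zeta_k\,(w\cdot\nabla c)=0\quad\text{when }x_i=x_j=x_k.\tag{17}$$

We have $J_{ik}=J_{jk}=0$, so $w\cdot\nabla c\to3a_kJ_{ij}\ne0$ at the origin. Choose small coordinates in $\mathcal N$ with $\zeta_k\ne0$. The remaining factor is $Fu=\sum_{l\neq i,j}\alpha_lh(x_l-x_k)$, where $\alpha\ne0$ and $\alpha$ vanishes on $\mathcal N$. We can thus make it nonzero without changing $\zeta_k$. This contradicts (17).

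Hence $B=0$. Proposition 3 gives $\tilde\mu=\mu$ near $0$, and analytic continuation gives the last assertion. ∎

### E. Step 5: Concluding the Proofs

We use the following observation twice. If $b_i\pi_iA_{ij}=b_j\pi_jA_{ji}$ for all pairs, then $(b_i\pi_i)$ is a left null vector of $L$, so $b$ is constant. For an irreversible network, this forces $b=0$.

**Proof of Theorem 2.** By the observation, $q_e\ne0$ for some pair. A nonzero $U_e$ would yield a complex eigenvector annihilated by $u_e$, so $V_e=\mathcal V$ by Assumption 2. If $r_e\ne0$, then Proposition 1(b) and the nilpotency of $C$ make $\theta_e=\mathrm{tr}(L)/(N-1)^2$ an eigenvalue, which is excluded. Thus $r_e=0$ and $\tilde L=\lambda_eL$. Rescale so that $\tilde A=A$.

If the modulation functions differ, there is a least $n\geq1$ with $\tilde\mu_i(s)-\mu_i(s)=b_is^n+O(s^{n+1})$ and $b\ne0$. The leading term of $(\tilde F-F)c=0$ is

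$$\sum_{e=ij}(b_i\pi_iA_{ij}-b_j\pi_jA_{ji})\,u_e|u_e|^n=0.$$

Applying $\partial_i\partial_j$ off the walls shows that each coefficient vanishes. This contradicts the observation. The statement about almost all weights is proved in Appendix E. ∎

**Proof of Corollary 1.** Write $F_B$ for the field (1) with weights $B$. If $F_Bc=0$ near $0$, then $A+\varepsilon B$ is a consistent candidate for small $\varepsilon$, so $B\in\mathbb RA$. The functionals $B\mapsto F_Bc(x)$ therefore span a space of dimension $K$. Choosing a basis among them proves (a).

Let $x_B(t)$ be the trajectory of $F_{A+B}$ from $x$. Integrating the derivative of $c$ along it gives

$$c_{A+B}(x)-c_A(x)=\int_0^\infty(F_Bc)(x_B(t))\,dt=\delta_x(B)+o(\|B\|),$$

where $\delta_x(B)=\int_0^\infty(F_Bc)(x_0(t))\,dt$. The last equality follows by dominated convergence, since disagreement decays exponentially, uniformly for small $B$.

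If $\delta_x(B)=0$ for all small $x$, differentiation along the flow gives $F_Bc=0$. So we can choose $K$ of the functionals $\delta_x$ that are jointly injective on the $K$-dimensional space $\{B:\sum B_{ij}=0\}$. This proves the bound in (b). Fewer functionals have a nonzero common kernel in that space, along which the bound fails. ∎

## V. Examples

*a) One-way links:* If $A_{ij}>0=A_{ji}$ for some pair, then $J_{ij}\neq0$. By Theorem 1, the consensus function of the shared sigmoid model determines $\sigma$, $\tau$ and all relative weights. This includes links in trees attached far from any cycle, and links exchanged by symmetries of the network.

*b) Degree-normalized undirected graphs:* The synthetic experiments of [1] use $A_{ij}=1/\deg(i)$ on undirected graphs. These networks are reversible, with $\pi_i\propto\deg(i)$. When the agents share a modulation function, their consensus values reveal only the relative degrees. Changing one directed weight on a cycle, by any amount, makes the products of weights in the two directions around that cycle unequal. The network is then irreversible [17], and hence identifiable.

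## VI. Conclusions

For opinion dynamics with a shared modulation function and $\mu'(0)\neq0$, the consensus function determines the model exactly when the network violates detailed balance. The nonlinearity carries the information that linear dynamics loses at consensus.

Three questions remain open. Our proof does not cover nonlinear functions with $\mu'(0)=0$, such as Gaussian modulation. For heterogeneous agents, our condition is only sufficient. The number of noisy discussions needed for a given accuracy is also unknown.

## Appendix A: Proof of Lemma 1

The field $F$ is invariant under translation by $\mathbf 1$. So $y=x-(\pi^\top x)\mathbf 1\in\mathcal V$ satisfies $\dot y=-Ly+n(y)$, where $n$ is $C^1$, $n(0)=0$ and $Dn(y)=O(\|y\|)$.

Let $\Phi(t)=\partial y(t)/\partial y$. In a quadratic Lyapunov norm for $-L$, there is $a>0$ such that $\|y(t)\|\le e^{-at}\|y\|$ and $\|\Phi(t)\|\le e^{-at}$ for small $y$. Variation of constants gives

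$$y(t)-e^{-tL}y=O(e^{-at}\|y\|^2),\qquad\Phi(t)-e^{-tL}=O(e^{-at}\|y\|).$$

With $R=\pi^\top F$, we have $c(x)=\pi^\top x+\int_0^\infty R(y(t))\,dt$. Here $\nabla R=\nabla Q+O(\|y\|^2)$, and $\nabla Q$ is Lipschitz and vanishes at $0$. Differentiating under the integral proves (3) and the $C^1$ claims. Differentiating $c$ along (1), and $c_2$ along $e^{-tL}x$, gives the other two identities. ∎

## Appendix B: Proof of Lemma 2

All iterated brackets of $X^\pm$ and $Y^\pm$ annihilate $f$ on the corresponding open half of $O$. By continuity of $\nabla f$, they also do so on $H$. Put $z=(X^-u)w-(Y^-u)v$. Then

$$[X^+,Y^+]-[X^-,Y^-]=2uz+u^2z'$$

for a smooth field $z'$. Consequently, on $H$,

$$[X^+,[X^+,Y^+]]-[X^-,[X^-,Y^-]]=2(Xu)z.$$

Thus $(Xu)(zf)=0$ on $H$, and in the same way $(Yu)(zf)=0$. Where $Xu=Yu=0$, the vector $z$ itself vanishes. Hence $zf=0$ on $H\cap O$. ∎

## Appendix C: Proof of Proposition 1

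Let $\mathfrak g$ be the space of linear maps $P$ on $\mathcal V$ such that

$$(Px)\cdot\nabla c_2=Q_P:=\sum_fq_f(P)\varphi(u_f)$$

for some numbers $q_f(P)$. These numbers are unique, since the summands are singular on different walls. By Lemma 1 and (5), $L,\tilde L\in\mathfrak g$.

On $\mathcal V\times\mathbb R$, the fields $(Px,-Q_P(x))$ annihilate $c_2(x)+s$. For $P,P'\in\mathfrak g$, Lemma 2 shows that the form $\ell_f=q_f(P)u_fP'-q_f(P')u_fP$ is a multiple of $u_f$. Commuting the two derivatives of $c_2$, as distributions, gives

$$([P,P']x)\cdot\nabla c_2=(P'x)\cdot\nabla Q_P-(Px)\cdot\nabla Q_{P'}=2\sum_f|u_f|\,\ell_f.$$

So $\mathfrak g$ is a Lie algebra, and

$$q_f(P)u_fP'-q_f(P')u_fP=\tfrac12q_f([P,P'])\,u_f.\tag{18}$$

The assertions are symmetric in the two models, so assume $q_e\neq0$ and drop the subscript $e$. Let $\mathfrak h=\{P\in\mathfrak g:q(P)=0\}$. By (18), each $P\in\mathfrak h$ satisfies $uP=\rho(P)u$, where $\rho(P)=q([L,P])/(2q(L))$. Hence

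$$TP:=[L,P]-2\rho(P)L\in\mathfrak h.$$

Using $LP=PL+TP+2\rho(P)L$, induction on $n$ gives, for all $P\in\mathfrak h$,

$$uL^nP\in(2n+1)\rho(P)\,uL^n+\mathrm{span}\{u,\dots,uL^{n-1}\}.$$

Since $\mathfrak g=\mathbb RL\oplus\mathfrak h$, the span of the forms $uL^n$ is $\mathfrak g$-invariant. It is therefore the dual of $V_e$. If $k=\dim V_e$, the triangular form above gives $\mathrm{tr}(P|V_e)=k^2\rho(P)$. Taking the trace of $TP$ yields

$$\rho(TP)=-2\theta\rho(P).\tag{19}$$

Thus $\mathfrak n=\{P\in\mathfrak h:\rho(P)=0\}$ is invariant under $[L,\cdot]$. Induction then gives $uL^nP=0$ for all $P\in\mathfrak n$, so $\mathfrak n$ acts as zero on $V_e$.

Take $P=\tilde L-(\tilde q/q)L\in\mathfrak h$. Its trace gives $\rho(P)=\tilde\theta-\theta\tilde q/q=r/q$, which proves (7). If $r=0$, then $P\in\mathfrak n$, which proves (a).

In general, $TP+2\theta P\in\mathfrak n$ by (19). This says that

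$$C=2(\tilde\theta L-\theta\tilde L)\quad\text{on }V_e.\tag{20}$$

Bracketing with $L$ and $\tilde L$ gives (8). By (8), $C$ shifts the generalized eigenspaces of $L$ by $-2\theta$, so it is nilpotent. Equation (7) can be written as $qu(\tilde L-\tilde\theta)=\tilde qu(L-\theta)$. Together with (20), it gives (9).

Finally, let $r\ne0$. By (8), $\ker C$ is invariant under $L$ and $\tilde L$, and they commute on it. So $(L-\theta)\ker C$ is invariant, and by (9) it lies in $\ker u$. It is zero by the maximality of $U_e$. The same argument applies to $\tilde L$, proving (b). ∎

## Appendix D: Proof of Lemma 3

For $x\in W$, write $x_e$ for its image in $V_e$. These images determine $x$, and each map $W\to V_e$ is onto. In particular, $C$ is nilpotent on $W$.

If $C\ne0$ on $W$, choose $y\in W$ with $x=Cy\ne0$ and $Cx=0$. Whenever $x_e\ne0$, Proposition 1(a) forces $r_e\ne0$. Part (b) then gives $Lx_e=\theta_ex_e$ and $\tilde Lx_e=\tilde\theta_ex_e$. For polynomials $f,g$, equation (8) gives

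$$(Cf(L)g(\tilde L)y)_e=f(3\theta_e)\,g(3\tilde\theta_e)\,x_e.$$

By interpolation, we may thus assume that $(\theta_e,\tilde\theta_e)$ equals a single pair $(\theta,\tilde\theta)$ whenever $x_e\neq0$.

Put $L_0=L-\theta$, $\tilde L_0=\tilde L-\tilde\theta$ and $\mathcal Y=\{z\in W:Cz\in\mathbb Rx\}$. Then $L_0x=\tilde L_0x=0$. Checking in each $V_e$ shows that, on $\mathcal Y$,

$$L_0C=\tilde L_0C=0,\qquad CL_0=2\theta C,\qquad C\tilde L_0=2\tilde\theta C.\tag{21}$$

In particular, $\mathcal Y$ is invariant under $L$ and $\tilde L$.

Let $p_e=r_e$ if $\theta_e=\theta$, and $p_e=0$ otherwise. We claim that $p$ is a circulation. For each value $\vartheta$ of $\theta_e$, a polynomial in $[L,\cdot]$ applied to $C$ gives, by (8), an operator $C_\vartheta$ equal to $C$ on the $V_e$ with $\theta_e=\vartheta$ and to zero on the others. Put $\xi_\vartheta=\sum_{\theta_e=\vartheta}r_eu_e$. By (9),

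$$2\xi_\vartheta(L-\vartheta)=\sum_eq_eu_eC_\vartheta=0.$$

The forms $\xi_\vartheta$ lie in distinct left eigenspaces of $L$, and their sum is zero because $r$ is a circulation. So each is zero, which proves the claim.

Let $z\in\mathcal Y$ satisfy $Cz=x$. By (9), $2p_eu_e(L_0z)=q_eu_e(x)$ for every pair. Hence $2S_pL_0z=\kappa S_Jx$. Since $S_p$ is skew-adjoint,

$$0=\langle S_Jx,L_0z\rangle=\langle(L_0^*-L_0)x,L_0z\rangle=\langle x,L_0^2z\rangle.$$

Such vectors $z$ span $\mathcal Y$, so $x\perp L_0^2\mathcal Y$. Because $\tilde\kappa\ne0$, the symmetric argument gives $x\perp\tilde L_0^2\mathcal Y$. Therefore $\langle x,[L_0^2,\tilde L_0^2]y\rangle=0$.

On the other hand, (21) gives $[L_0,\tilde L_0^2]=2\tilde\theta C$ on $\mathcal Y$, and then $[L_0^2,\tilde L_0^2]=4\theta\tilde\theta C$. Thus $4\theta\tilde\theta\langle x,x\rangle=0$, a contradiction. ∎

## Appendix E: Genericity in Theorem 2

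The digraph has a one-way link or a two-way cycle of length at least three. In the first case, it is always irreversible. In the second, reversibility requires equal products of weights in the two directions around the cycle, which is a nontrivial polynomial condition.

Treat the weights as indeterminates. We claim that $\chi(s)=\det(sI-L)/s$ is irreducible over their field of rational functions. Otherwise, Gauss's lemma gives $\chi=\chi_1\chi_2$, with homogeneous polynomial factors that are monic and of positive degree in $s$.

The polynomial $\chi$ has degree at most one in the weights of each row. So the agents can be split into sets $I_1,I_2$ such that $\chi_a$ involves only the rows in $I_a$. Neither set is empty, for its factor would then be a power of $s$, whereas $\chi(0)\neq0$.

Set the rows in $I_2$ to zero, keeping the other weights positive. Then $\chi_2$ becomes a power of $s$. The matrix $L$ retains $|I_1|$ nonzero eigenvalues, because proper principal submatrices of a strongly connected Laplacian are nonsingular. Hence $\deg\chi_1\ge|I_1|$, and likewise $\deg\chi_2\ge|I_2|$. This contradicts $\deg\chi=N-1$.

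Since $N\geq3$, the irreducible polynomial $\chi$ has no root in the field. So $\chi(\mathrm{tr}(L)/(N-1)^2)$ is a nonzero polynomial in the weights. Irreducibility also makes $u_e,u_eL,\dots,u_eL^{N-2}$ a basis of the zero-sum forms, for every pair $e$. Both properties persist for numerical weights outside a proper algebraic set. For those weights, an eigenvector annihilated by some $u_e$ is a multiple of $\mathbf 1$. Assumption 2 follows. ∎

## References

[1] H.-T. Wai, A. Scaglione, B. Barzel, and A. Leshem, "Joint network topology and dynamics recovery from perturbed stationary points," *IEEE Trans. Signal Process.*, 2019.

[2] H.-T. Wai, A. Scaglione, and A. Leshem, "Active sensing of social networks," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 2, no. 3, 2016.

[3] C. Ravazzi, R. Tempo, and F. Dabbene, "Learning influence structure in sparse social networks," *IEEE Trans. Control Netw. Syst.*, 2018.

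[4] M. Sharf and D. Zelazo, "Network identification for diffusively-coupled systems with minimal time complexity," arXiv:1903.04923.

[5] M. Lampert, D. Grün, and I. Scholtes, "Single-snapshot inference of network couplings from universal dynamics at relative equilibrium," arXiv:2607.18977.

[6] S. Segarra, M. T. Schaub, and A. Jadbabaie, "Network inference from consensus dynamics," arXiv:1708.05329.

[7] Q. Lang, X. Wang, F. Lu, and M. Maggioni, "Interacting particle systems on networks: joint inference of the network and the interaction kernel," arXiv:2402.08412.

[8] R. Vizuete and J. M. Hendrickx, "Nonlinear network identifiability with full excitations," arXiv:2405.07636.

[9] M. H. DeGroot, "Reaching a consensus," *J. Amer. Statist. Assoc.*, vol. 69, 1974.

[10] R. Olfati-Saber and R. M. Murray, "Consensus protocols for networks of dynamic agents," in *Proc. American Control Conf.*, 2003.

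[11] R. Kumar, A. Tomkins, S. Vassilvitskii, and E. Vee, "Inverting a steady-state," in *Proc. WSDM*, 2015.

[12] J. Guckenheimer, "Isochrons and phaseless sets," *J. Math. Biol.*, vol. 1, 1975.

[13] V. Thibeault, B. Claveau, A. Allard, and P. Desrosiers, "Kuramoto meets Koopman: Constants of motion, symmetries, and network motifs," arXiv:2504.06248.

[14] C. Fefferman, "Reconstructing a neural net from its output," *Rev. Mat. Iberoamericana*, vol. 10, 1994.

[15] H. J. Sussmann, "Orbits of families of vector fields and integrability of distributions," *Trans. Amer. Math. Soc.*, vol. 180, 1973.

[16] K. H. Hofmann, "Lie algebras with subalgebras of co-dimension one," *Illinois J. Math.*, vol. 9, 1965.

[17] F. P. Kelly, *Reversibility and Stochastic Networks*. Wiley, 1979.
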